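# A sharp utilization threshold for the mixed equilibrium in multiclass routing games with queueing delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scrimali's existence theorem for time-dependent mixed Nash–Wardrop equilibria requires finite costs, which excludes queueing delays. We determine how far it extends to such delays. Consider a network with $m$ processor-sharing queues, $n$ group users ($1\le n<m$) and finitely many classes of individual users, with class-dependent service rates. Suppose that the demands, which may depend on the equilibrium, can always be routed with utilization at most $\sigma$. We prove that a mixed equilibrium with finite delays exists if $\sigma<\theta$, where $\theta\in(0,1)$ solves
$$(m-n)\theta^4+n\theta^2=(2-\theta)^2 .$$
For every $\sigma\in(\theta,1)$ we construct a game on parallel queues that has none; for $n\ge2$ it also uses constant delays. Thus one group user facing price-takers can destroy existence at utilization about $(4/m)^{1/4}$, although either behavior alone tolerates every $\sigma<1$. For delays with a pole of order $\alpha>1$ we find the exact threshold whenever $m$ is large enough in terms of $n$ and $\alpha$. It decays like $m^{-1/(3\alpha+1)}$.

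**Keywords:** Nash equilibrium, Wardrop equilibrium, routing, queueing delay, quasi-variational inequality

## 1 Introduction

Many networks carry both the traffic of large operators, who take their own effect on congestion into account, and that of small users, who do not. The resulting mixed equilibrium was studied by Harker [8], and by Boulogne, Altman, Kameda and Pourtallier [3] for telecommunication networks with class-dependent service rates. Scrimali [14] added time dependence, path capacities and equilibrium-dependent demands, and described the equilibrium by the quasi-variational inequality
$$x^*\in K(x^*),\qquad \int_0^T\langle F(t,x^*(t)),x(t)-x^*(t)\rangle\,dt\ge0\quad\forall x\in K(x^*).\tag{1}$$

The existence theorem of [14] assumes that $F$ grows at most linearly. The delay at a queue, however, becomes infinite as its utilization $\rho$ tends to 1. This paper asks how much spare capacity can replace the growth assumption. We treat delays proportional to $(1-\rho)^{-\alpha}$ with $\alpha\ge1$. The value $\alpha=1$ gives the mean delay of M/M/1 and processor-sharing queues.

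For $n$ group users and $m>n$ queues we define an explicit number $\theta_\alpha(n,m)$. For fixed $n$ and $\alpha$,
$$\theta_\alpha(n,m)\sim\left(\frac{4^\alpha}{n^{\alpha-1}m}\right)^{1/(3\alpha+1)}\qquad(m\to\infty).\tag{2}$$
Our results concern games whose demands can be routed with utilization at most $\sigma$.

1. If $\sigma<\theta_\alpha(n,m)$ and $\sigma\le1/\alpha$, a mixed equilibrium with finite delays exists (Theorem 3). This holds on every network, with time-dependent data, path capacities and equilibrium-dependent demands.

2. If $\sigma>\theta_\alpha(n,m)$, existence fails in a game with parallel queues, fixed demands and class-dependent service rates (Theorem 4). For $n\ge2$ this game also uses constant delays. Hence the threshold is exact whenever $\theta_\alpha(n,m)\le1/\alpha$, which is always so for $\alpha=1$.

3. For $\alpha=n=1$ and infinitely many $m$, the threshold is attained by ordinary M/M/1 networks with class-independent service rates (Theorem 5). A network of 33 queues that could run half empty has no mixed equilibrium with finite delays.

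The last example has an equilibrium as soon as the group user behaves as a price-taker. It is therefore an extreme form of the paradox of market power observed in [8, 14].

For Wardrop users alone, delays with a pole are classical [6]. For Nash players, Orda, Rom and Shimkin [11] allow infinite costs by assuming that some user with infinite cost can always reroute to a finite one. On parallel M/M/1 links with common service rates, it then suffices that total demand be below total capacity. Harmful effects of market power on equilibrium costs are studied in [2, 4, 5, 12], and Harks [9] characterizes the finite costs that guarantee uniqueness. The idea of measuring selfishness by the capacity needed to offset it comes from Roughgarden and Tardos [13]. Gaitonde and Tardos [7] apply it to the stability of learning queues, in a different model. From [5, 12] we borrow the method of testing the equilibrium inequalities against a reference flow and estimating link by link. To our knowledge, no utilization threshold for the mixed equilibrium has been published.

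Section 2 describes the model and Section 3 gives its variational form. Section 4 proves existence below the threshold, and Section 5 nonexistence above it. Section 6 treats the M/M/1 example, and Section 7 concludes.

## 2 Mixed network equilibrium

Let $\mathcal N=\{1,\dots,n\}$ be the set of group users and $\mathcal W$ a finite set of classes of individual users. Each $i\in\mathcal N\cup\mathcal W$ has finitely many origin-destination pairs $(s,d)$, each with a finite set of paths $\mathcal P^i_{(s,d)}$. The path flows form a vector $x=(x^i_p)\in\mathbb R^q$.

Given nonnegative capacities $\overline x\in L^2(0,T;\mathbb R^q)$ and demands $\delta(t,x)$, put $X(t)=\{x:0\le x\le\overline x(t)\}$ and
$$K(t,x)=\Big\{x'\in X(t):\ \sum_{p\in\mathcal P^i_{(s,d)}}x'^{\,i}_p=\delta^i_{(s,d)}(t,x)\ \text{ for all } i,(s,d)\Big\}.$$
The set $K(x^*)$ in (1) consists of the $x\in L^2$ with $x(t)\in K(t,x^*(t))$ a.e.

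A set $Q$ of $m$ links carries queues. Class $i$ has a measurable service rate $\mu^i_a(t)>0$ at $a\in Q$. Its load there, and the utilization of the queue, are
$$\rho^i_a=\frac1{\mu^i_a}\sum_{p\ni a}x^i_p,\qquad \rho_a=\sum_{i\in\mathcal N\cup\mathcal W}\rho^i_a .$$
A flow is *stable* if $\rho_a<1$ for all $a\in Q$.

Fix $\alpha\ge1$, and write $\gamma=1+1/\alpha\in(1,2]$ and $P_a=(1-\rho_a)^{-\alpha}$. At a stable flow, a job of class $i$ suffers the delay $P_a/\mu^i_a$ at queue $a$. The costs of the group users and the path costs of the individual users are
$$J^i=J^i_0(t,x)+\sum_{a\in Q}\rho^i_aP_a,\qquad C^i_p=C^i_{0,p}(t,x)+\sum_{a\in p\cap Q}\frac{P_a}{\mu^i_a}.$$
The terms $J_0^i$ and $C^i_{0,p}$ collect all finite costs, such as propagation delays. Let $F_0$ be the vector with components $\partial J_0^i/\partial x^i_p$ for $i\in\mathcal N$ and $C^i_{0,p}$ for $i\in\mathcal W$. We assume:

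a) $\delta$ and $F_0$ are finite, measurable in $t$ and continuous in $x$;

b) $J_0^i$ is convex and differentiable in $x^i$.

**Definition 1.** The game is *routable at utilization $\sigma$* if, for a.e. $t$ and every $x\in X(t)$, some $\hat x\in K(t,x)$ gives every queue utilization at most $\sigma$.

**Definition 2.** A stable flow $x\in K(t,x)$ is a *mixed equilibrium at time $t$* if the following hold.

- No $i\in\mathcal N$ can lower $J^i$ by changing $x^i$ so that the flow remains stable and in $K(t,x)$.
- For $i\in\mathcal W$ and $p,p'\in\mathcal P^i_{(s,d)}$, the inequality $C^i_p<C^i_{p'}$ implies $x^i_p=\overline x^i_p(t)$ or $x^i_{p'}=0$.

A function $x^*\in L^2$ is a *mixed equilibrium* if $x^*(t)$ is one at a.e. time $t$.

Finite delays are thus part of the definition. A group user who saturates a queue pays an infinite cost, so nothing is lost by ignoring such deviations. The second condition is the generalized Wardrop principle used in [14]; see [10].

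## 3 The quasi-variational inequality formulation

At a stable flow define
$$F^i_p=F^i_{0,p}+\sum_{a\in p\cap Q}\frac{P_a+\alpha P_a^\gamma\rho^i_a}{\mu^i_a}\quad(i\in\mathcal N),\qquad F^i_p=F^i_{0,p}+\sum_{a\in p\cap Q}\frac{P_a}{\mu^i_a}\quad(i\in\mathcal W).\tag{3}$$

We shall use the fact that the Euclidean projection $\Pi$ onto a nonempty set $K(t,x)$ is jointly continuous in the projected point $z$, the capacities and the demands. Indeed, on each origin-destination block it equals $(\min\{\overline x_p,(z_p-\lambda)_+\})_p$, for any $\lambda$ giving the required sum. One can take $\lambda\in[\min_p(z_p-\overline x_p),\max_pz_p]$, and continuity follows by passing to subsequences.

The characterization in [14] carries over as follows.

**Theorem 1.** *A stable flow $x\in K(t,x)$ is a mixed equilibrium at time $t$ if and only if*
$$\langle F(t,x),x'-x\rangle\ge0\qquad\forall x'\in K(t,x).\tag{4}$$
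*If $x^*\in K(x^*)$ is stable a.e. and $F(\cdot,x^*(\cdot))\in L^2$, then $x^*$ is a mixed equilibrium if and only if it solves (1).*

*Proof.* Since $K(t,x)$ is a product over the users, (4) splits into one inequality for each user.

For $i\in\mathcal N$, the cost $J^i$ is convex in $x^i$ on the stable flows, because $z\mapsto z(c-z)^{-\alpha}$ is convex on $[0,c)$. Its gradient is $F^i$, and short steps in any feasible direction preserve stability. So the inequality for $i$ is equivalent to optimality.

For $i\in\mathcal W$, if the Wardrop condition fails, moving flow from $p'$ to $p$ violates (4). If it holds, each block has a number $\lambda$ such that $C^i_p\ge\lambda$ when $x^i_p<\overline x^i_p$ and $C^i_p\le\lambda$ when $x^i_p>0$. This gives (4).

Integrating (4) gives (1). Conversely, test (1) with the measurable function $x(t)=\Pi_{K(t,x^*(t))}(x^*(t)-F(t,x^*(t)))$. It satisfies $\langle F,x-x^*\rangle\le-\|x-x^*\|^2$. Hence $x=x^*$ a.e., which is (4). $\square$

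## 4 An existence result

We first define the threshold. For $n\ge1$ and $0<\sigma<2/(1+\sqrt n)$ put
$$A=1-\frac\sigma2,\qquad R=\frac{\sigma\sqrt n}2<A,\qquad \kappa(\sigma)=\frac n{\sigma^{\alpha+1}}\min_{0\le y<R}\frac{(A-y)^{\alpha+1}}{(R^2-y^2)^\alpha}.\tag{5}$$
The quotient decreases at $y=0$ and tends to infinity as $y\to R$. Its minimizer $y_0$ is therefore the unique root in $(0,R)$ of
$$\gamma(R^2-y_0^2)=2y_0(A-y_0),\tag{6}$$
namely $y_0=\gamma R^2\big/\big(A+\sqrt{A^2-\gamma(2-\gamma)R^2}\big)$.

It follows that $\kappa$ is continuous and that $\kappa(\sigma)\sim4^\alpha n^{1-\alpha}\sigma^{-3\alpha-1}$ as $\sigma\to0$. Substituting $y=R\xi$ in (5) shows that $\kappa$ is strictly decreasing. Taking $\xi$ close to 1 shows that $\kappa(\sigma)\to0$ as $\sigma\to2/(1+\sqrt n)$.

**Definition 3.** For $1\le n<m$, the number $\theta_\alpha(n,m)$ is the unique solution of $\kappa(\theta)=m-n$.

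The asymptotics of $\kappa$ give (2). For $\alpha=1$ we have $y_0=R^2/A$ and $\kappa(\sigma)=((2-\sigma)^2-n\sigma^2)/\sigma^4$, which gives the equation in the abstract.

We recall a special case of Filippov's theorem [1, Theorem 8.2.10].

**Theorem 2.** *Let $g:[0,T]\times[0,1]^q\to\mathbb R^q$ be Lebesgue measurable in $t$ and continuous in $z$. If $g(t,\cdot)$ has a zero for a.e. $t$, then $g(t,z(t))=0$ a.e. for some measurable function $z$.*

Our existence result is the following.

**Theorem 3.** *Let $1\le n<m$, and let a game satisfying a) and b) be routable at utilization $\sigma$, where $0<\sigma<\theta_\alpha(n,m)$ and $\sigma\le1/\alpha$. Then it has a mixed equilibrium $x^*$.*

*If moreover $\overline x$, $1/\mu^i_a$ and $\max_{x\in X(t)}\|F_0(t,x)\|$ are essentially bounded, then $x^*$ can be chosen with essentially bounded delays, and it solves (1).*

The proof needs three lemmas. In all of them, $0<\sigma<2/(1+\sqrt n)$ and $\sigma\le1/\alpha$, so that $2\sigma/\gamma\le1$. The first is an estimate for a single queue.

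**Lemma 1.** *Put*
$$B=\max_{P\ge0}\,(2y_0\sigma P-P^\gamma)=\frac1\alpha\Big(\frac{2y_0\sigma}\gamma\Big)^{\alpha+1},\qquad E=R^2-\frac{R^2-y_0^2}\alpha .$$
*Then $0<B\le E$ and $n(R^2-E)=\kappa(\sigma)B$. Moreover, for all $P\ge0$, $h,u\in[0,1]$ and $y\le S:=1-\sigma h/2$,*
$$\Phi:=2R^2uhP^{\gamma/2}-P^\gamma y^2-2y_0P\big(S-y-\sigma(1-h)\big)\ \le\ (1-u^2)B+u^2E.\tag{7}$$

*Proof.* By (6), $2y_0/\gamma=(R^2-y_0^2)/(A-y_0)$. Substituting this into $B$ gives $n(R^2-E)=\kappa(\sigma)B$. Since $E\ge y_0^2$ and $y_0<A<1$,
$$B\le y_0^{\alpha+1}\le A^{\alpha-1}E\le E.\tag{8}$$

To prove (7) we may assume $P>0$. For fixed $P,y,u$, the function $\Phi$ is affine in $h$. The admissible values of $h$ form an interval, at whose endpoints $h=0$, $h=1$ or $y=S$. It suffices to treat these three cases.

1. *Let $h=0$.* Then $\Phi=2y_0P(y-1+\sigma)-P^\gamma y^2$, which is negative if $y\le0$. For $0<y\le1$, convexity gives
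$$\sigma y^{2/\gamma}\ge\sigma-\frac{2\sigma}\gamma(1-y)\ge y-1+\sigma .$$
With $P'=Py^{2/\gamma}$ we get $\Phi\le2y_0\sigma P'-P'^\gamma\le B$. Now (7) follows from $B\le E$.

2. *Let $h=1$,* so that $S=A$. If $u=1$, maximizing over all real $y$ gives
$$\Phi\le2R^2P^{\gamma/2}+y_0^2P^{2-\gamma}-2y_0AP .$$
The right side is concave in $P$. By (6), at $P=1$ its derivative vanishes and its value is $E$. So $\Phi\le E$.

   For $0<u\le1$ write $P=u^{2/\gamma}P'$. Since $u^{2/\gamma}\ge u^2$ and $y\le A$,
$$\Phi\le u^2\big(2R^2P'^{\gamma/2}-P'^\gamma y^2-2y_0P'(A-y)\big)\le u^2E .$$
For $u=0$ we have $\Phi\le0$. We also record the bound obtained from $u=1$, $y=A$ and $P^{\gamma/2}=R^2/A^2$:
$$R^4\le A^2E.\tag{9}$$

3. *Let $y=S$.* Since $S=hA+1-h$,
$$\Phi=h\big(2R^2uP^{\gamma/2}-ASP^\gamma\big)+(1-h)\big(2y_0\sigma P-SP^\gamma\big).$$
Maximize each bracket over $P$ and use (9). This gives
$$\Phi\le u^2E\,\frac{hA}S+\lambda B,\qquad\lambda=(1-h)S^{-\alpha}.$$
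By Bernoulli's inequality, $S^\alpha\ge1-\alpha\sigma h/2\ge1-h$, so $\lambda B\le B$. By (8) and $S\ge A$, we also have $\lambda B\le(1-h)E/S$. Averaging these two bounds gives
$$\lambda B\le(1-u^2)B+u^2E\,\frac{1-h}S,$$
and (7) follows. $\square$

The next lemma shows that delays can become infinite only if there are many queues. In it, $w$ stands for the total load of the individual users, and hats refer to the flow of Definition 1.

**Lemma 2.** *Let $P\ne0$, $w$, $\hat w$, $\rho^i$ and $\hat\rho^i$ ($i\in\mathcal N$) be vectors in $\mathbb R^m_+$ such that*
$$w_a+\sum_{i\in\mathcal N}\rho^i_a\ge1\ \text{ whenever }P_a>0,\qquad \hat w_a+\sum_{i\in\mathcal N}\hat\rho^i_a\le\sigma\ \text{ for all }a,$$
$$\sum_aP_a^\gamma\rho^i_a(\rho^i_a-\hat\rho^i_a)\le0\quad(i\in\mathcal N),\qquad\sum_aP_a(w_a-\hat w_a)\le0.\tag{10}$$
*Then $m-n\ge\kappa(\sigma)$.*

*Proof.* Put $v^i_a=P_a^{\gamma/2}\rho^i_a$, $\hat v^i_a=P_a^{\gamma/2}\hat\rho^i_a$ and $Y=\sum_i\|\hat v^i\|$. Put also
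$$h_a=\frac1\sigma\sum_i\hat\rho^i_a\in[0,1],\qquad S_a=1-\frac{\sigma h_a}2,\qquad y_a=\min\Big\{1,\sum_i\rho^i_a\Big\}-\frac{\sigma h_a}2\le S_a .$$

The first inequality in (10) says that $\|v^i-\hat v^i/2\|\le\|\hat v^i\|/2$. By the triangle inequality, $\|\sum_i(v^i-\hat v^i/2)\|\le Y/2$. Truncating $\sum_i\rho^i_a$ at 1 can only decrease the left side, so
$$\sum_aP_a^\gamma y_a^2\le Y^2/4.\tag{11}$$
Where $P_a>0$ we have $w_a\ge S_a-y_a$ and $\hat w_a\le\sigma(1-h_a)$. The second inequality in (10) therefore gives
$$\sum_aP_a\big(S_a-y_a-\sigma(1-h_a)\big)\le0.\tag{12}$$

If $Y=0$, then $h_a=y_a=0$ wherever $P_a>0$, and (12) becomes $(1-\sigma)\sum_aP_a\le0$, which is false. So $Y>0$. The hypotheses are invariant under scaling $P$, and we scale it so that $Y=n\sigma$. Then $Y^2/4=nR^2$.

Let $u_a$ be the maximum of $\hat v^i_a/\|\hat v^i\|$ over the $i$ with $\hat v^i\ne0$. Then $u_a\in[0,1]$ and $\sum_au_a^2\le n$. Furthermore,
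$$n\sigma=\sum_{i:\,\hat v^i\neq0}\ \sum_a\frac{(\hat v^i_a)^2}{\|\hat v^i\|}\le\sigma\sum_au_ah_aP_a^{\gamma/2}.\tag{13}$$

Apply (7) to $(P_a,h_a,u_a,y_a)$ and sum over $a$. By (11)–(13), the left side is at least $2nR^2-nR^2=nR^2$. The right side is at most $mB+n(E-B)$. Hence $(m-n)B\ge n(R^2-E)=\kappa(\sigma)B$. $\square$

**Lemma 3.** *Suppose $m-n<\kappa(\sigma)$. For each $b\ge0$ there is $M(b)>1$, depending only on $b,\alpha,n,m,\sigma$, with the following property. If $P\in[1,\infty)^m$ and nonnegative vectors $w,\hat w,\rho^i,\hat\rho^i$ satisfy*
$$w_a+\sum_{i\in\mathcal N}\rho^i_a\ge1-P_a^{-1/\alpha},\qquad\hat w_a+\sum_{i\in\mathcal N}\hat\rho^i_a\le\sigma\qquad\text{for all }a,\tag{14}$$
$$\sum_a(P_a+\alpha P_a^\gamma\rho^i_a)(\rho^i_a-\hat\rho^i_a)\le b\quad(i\in\mathcal N),\qquad\sum_aP_a(w_a-\hat w_a)\le b,\tag{15}$$
*then $\max_aP_a<M(b)$.*

*Proof.* Truncating each $\rho^i_a$ and $w_a$ at 1 preserves (14) and (15), so we may assume that all loads lie in $[0,1]$. Suppose that $H=\max_aP_a\to\infty$ along a sequence of solutions. Pass to a subsequence on which $P/H$ and all the loads converge.

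Divide the first inequalities in (15) by $\alpha H^\gamma$ and the last one by $H$. Since $\gamma>1$, the limits satisfy (10). Where $P_a/H$ has a positive limit, $P_a\to\infty$, so the limiting total load is at least 1 by (14). The limit of $P/H$ is nonzero, and Lemma 2 gives $m-n\ge\kappa(\sigma)$, a contradiction. $\square$

*Proof of Theorem 3.* Since $\sigma<\theta_\alpha(n,m)$, we have $m-n<\kappa(\sigma)$. The function
$$b(t)=\Big\lceil\,\|\overline x(t)\|\max_{x\in X(t)}\|F_0(t,x)\|\,\Big\rceil$$
is measurable and integer-valued. For every $x\in X(t)$, stable or not, define $\widetilde F(t,x)$ by (3) with $P_a$ replaced by
$$\widetilde P_a=\max\{1-\rho_a,\ M(b(t))^{-1/\alpha}\}^{-\alpha}.$$

For a.e. $t$, the map $G(t,x)=\Pi_{K(t,x)}(x-\widetilde F(t,x))$ sends $X(t)$ continuously into itself. It has a fixed point by Brouwer's theorem. Write $x^i_p=\overline x^i_p(t)z^i_p$ and apply Theorem 2 to $x-G(t,x)$. We obtain a measurable fixed point $x^*(t)$, which lies in $L^2$ because $0\le x^*\le\overline x$. For a.e. $t$ it belongs to $K(t,x^*(t))$ and satisfies (4) with $\widetilde F$ in place of $F$.

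Fix such a $t$, and take $\hat x\in K(t,x^*(t))$ as in Definition 1. Test the inequality by switching one group user to $\hat x$, and then by switching all individual users to $\hat x$. In each test the contribution of $F_0$ is at most $b(t)$. This gives (15) for $\widetilde P$, while (14) holds by the definitions of $\widetilde P$ and $\hat x$.

By Lemma 3, $\widetilde P_a<M(b(t))$ for all $a$. Thus the truncation is inactive, $x^*(t)$ is stable, and $\widetilde F=F$ at $x^*(t)$. By Theorem 1, $x^*$ is a mixed equilibrium.

Under the additional assumptions, $b(t)$ takes finitely many values outside a null set. So the delays and $F(\cdot,x^*(\cdot))$ are essentially bounded, and Theorem 1 gives (1). $\square$

**Remark 1.** If there are no group users, or if there is one group user and no individual users, then (10) and the two load conditions of Lemma 2 are contradictory for every $\sigma<1$. The proof then gives an equilibrium for every $\sigma<1$, whatever $m$ and $\alpha\geq1$ are.

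## 5 A nonexistence result

We now show that $\theta_\alpha(n,m)$ cannot be replaced by a larger number.

**Theorem 4.** *Let $\alpha\ge1$, $1\le n<m$ and $\theta=\theta_\alpha(n,m)<\sigma<1$. There is a game on $m$ parallel queues, with $n$ group users, one class of individual users, time-independent data and fixed demands, that is routable at utilization $\sigma$ and has no mixed equilibrium. Its only other cost is a constant delay on one path of each group user.*

*For $n=1$ no constant delay is needed, and the conclusion also holds for $\sigma=\theta$.*

*Proof.* Evaluate $A,R,y_0$ at $\theta$, and put
$$k=m-n,\quad z=\frac{y_0}n,\quad c=\frac\theta2+z,\quad\omega=A-y_0,\quad r=\frac{n\omega}{\theta k},\quad\beta=\frac zc,\quad\nu=\frac{r^\gamma}{nc}.$$
The equation $k=\kappa(\theta)$ says that $kr^\gamma=n(R^2-y_0^2)=n^2(\theta^2/4-nz^2)$. Hence
$$c+(n-1)z+\omega=1,\qquad c+(n-1)\beta z+\frac{k\nu}n=\theta.\tag{16}$$
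From (6) and $\gamma\le2$ we get $y_0A\le R^2$, that is, $z\le\theta c/2$. Thus
$$\beta\le\theta/2\le c<1.\tag{17}$$

*The game.* Each group user has a *home* queue, and the other $k$ queues are *shared*. The service rates are listed below, together with auxiliary numbers $z^i_a$.

| queue $a$ | rate $\mu^i_a$ of group user $i$ | rate $r_a$ of individual users | $z^i_a$ |
|---|---|---|---|
| home of $i$ | $1$ | $1$ | $c$ |
| another home | $\beta$ | $1$ | $z$ |
| shared | $\nu$ | $r$ | $1/n$ |

Note that $\mu^i_a=r_a^\gamma z^i_a/c$, and that $\sum_a\mu^i_az^i_a=\theta$ by (16).

Each group user has demand $\sigma$ and pays a constant delay $\tau\ge0$ at its own home. The individual users have demand $n\omega=\theta kr$. The path capacities exceed all demands. Sending each group user home and spreading the individual users evenly over the shared queues gives utilizations $\sigma$ and $\theta$. So the game is routable at utilization $\sigma$.

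Let $\varepsilon=\sigma/\theta-1$. For $n=1$ take $\tau=0$. For $n\ge2$ take $\tau$ so large that
$$\tau\ge\frac\alpha\nu\Big(\frac n\varepsilon\Big)^{\alpha+1},\qquad d:=\frac1\alpha\max_{s\ge0}\Big(\frac s\beta-\tau s^{\alpha+1}\Big)<\sigma-\theta.\tag{18}$$

*The equilibrium conditions.* Suppose that a mixed equilibrium exists. Put $s_a=1-\rho_a>0$, and let $\tau^i_a$ be $\tau$ at the home of $i$ and 0 elsewhere. The marginal cost of group user $i$ at queue $a$ is
$$\tau^i_a+\frac{s_a+\alpha\rho^i_a}{\mu^i_as_a^{\alpha+1}}.$$
Let $\lambda_i>0$ be its minimum over $a$. By Theorem 1, the minimum is attained wherever $\rho^i_a>0$. Therefore
$$\alpha\rho^i_a=\big((\lambda_i-\tau^i_a)\mu^i_as_a^{\alpha+1}-s_a\big)_+.\tag{19}$$
The right side is nondecreasing in $\lambda_i$ and in $s_a$. The individual users use only queues that maximize $r_as_a^\alpha$. We distinguish two cases.

1. *The individual users use a shared queue $l$.* For every $a$,
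$$\mu^i_as_a^{\alpha+1}=\frac{z^i_a}c(r_as_a^\alpha)^\gamma\le\frac{z^i_a}c(rs_l^\alpha)^\gamma=nz^i_a\nu s_l^{\alpha+1}.$$
Multiply (19) by $\mu^i_a$ and sum over $a$. This gives $\alpha\sigma\le n\theta\lambda_i\nu s_l^{\alpha+1}$. By (19) at $l$, it follows that $\rho^i_l\ge\sigma/(n\theta)-s_l/\alpha$.

   The individual users have positive load at $l$, so $1>s_l+\sum_{i\in\mathcal N}\rho^i_l$. Hence
$$\varepsilon<(n/\alpha-1)\,s_l .$$
For $n=1$ this contradicts $\varepsilon\ge0$.

   For $n\ge2$ it gives $s_l>\varepsilon/n$. Then $\lambda_i\le\alpha/(\nu s_l^{\alpha+1})\le\tau$ by (18), so no group user uses its own home. The total flow of the group users is therefore at most $n\beta+k\nu$. By (16) and (17) this is at most $n\theta$, which is less than their total demand $n\sigma$.

2. *The individual users use only home queues.* Their total load is $n\omega$, so their load is at least $\omega$ at some home queue. This queue has the largest slack $s_a$ among the homes; call that slack $s$.

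   Let $i$ be a group user with the smallest $\lambda_i$, and define $\zeta$ and $\eta$ by
$$\alpha\zeta=\big((\lambda_i-\tau)s^{\alpha+1}-s\big)_+,\qquad\alpha\eta=\big(\lambda_i\beta s^{\alpha+1}-s\big)_+ .$$
At the chosen queue, (19) shows that the owner has load at least $\zeta$ and every other group user has load at least $\eta$. By stability and (16),
$$\zeta+(n-1)\eta<c+(n-1)z.\tag{20}$$

   Again by (19), user $i$ has load at most $\zeta$ at its own home and at most $\eta$ at every other home. At a shared queue its load is the smallest among the group users, hence at most $1/n$. Thus
$$\sigma\le\zeta+(n-1)\beta\eta+k\nu/n.\tag{21}$$
For $n=1$, relations (16), (20) and (21) give $\sigma<\theta$, a contradiction.

   Let $n\ge2$. If $\zeta>0$, then
$$\alpha\zeta+s+\tau s^{\alpha+1}=\lambda_is^{\alpha+1}\le(\alpha\eta+s)/\beta,$$
so $\zeta\le\eta/\beta+d$. The same bound is trivial if $\zeta=0$. It follows that $\zeta\le c+d$, since otherwise $\zeta>c$ and $\eta>\beta c=z$, contrary to (20). Now (16), (20) and (21) give
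$$\sigma\le(1-\beta)\zeta+\beta\big(\zeta+(n-1)\eta\big)+k\nu/n\le\theta+d,$$
which contradicts (18). $\square$

## 6 Numerical example

We now take $\alpha=n=1$ and service rates that do not depend on the class. A queue with rate $\mu_a$ and total flow $f_a$ then has the M/M/1 delay $D_a=1/(\mu_a-f_a)$. If the individual users send the flow $f_a^{\mathcal W}$ through it, the marginal cost of the group user there is $(\mu_a-f_a^{\mathcal W})D_a^2$.

Fix an integer $j\ge2$. The network consists of:

- a *trunk* queue of rate $2j^2(2j-1)$;
- $2j(j-1)$ disjoint *chains*, each formed by $2j^2$ *small* queues of rate 1 in series;
- cost-free links from the origin of the group user to the start of the trunk and of each chain, and from their ends to its destination;
- cost-free links from the origin of the individual users to the tail of every queue, and from the head of every queue to their destination.

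The group user must therefore take the trunk or a whole chain, whereas an individual user may take any single queue. Their demands are $2j(2j-1)$ and $4j^2(j-1)$ respectively, and the path capacities are too large to bind.

**Theorem 5.** *This game has $m=1+4j^3(j-1)$ queues, is routable at utilization $1/j=\theta_1(1,m)$, and has no mixed equilibrium.*

*Proof.* Here $\kappa(\sigma)=4(1-\sigma)/\sigma^4$, so $\kappa(1/j)=m-1$. Sending the group user on the trunk and spreading the individual users evenly over the small queues gives utilization $1/j$ everywhere.

Suppose that a mixed equilibrium exists, and let $D_0$ be the delay on the trunk. The group user sends less than 1 along each chain, hence more than $2j^2$ on the trunk. Its marginal cost on the trunk therefore exceeds $2j^2D_0^2$.

Less than $4j^2(j-1)$ of the trunk's capacity remains, so some individual users pass through a small queue $l$. Every small queue that they use has delay at most $D_0$. A queue in the chain of $l$ that they do not use carries less flow than $l$, so its delay is also at most $D_0$. Hence the marginal cost of the group user along this chain is at most $2j^2D_0^2$. This contradicts Theorem 1. $\square$

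For $j=2$ the trunk has rate 24, and there are four chains of eight queues. Let the two demands be $24t$ and $32t$ for $0\le t<1$. The game at time $t$ is then routable at utilization $t$.

For $t<1/2$, let all individual users take the trunk, and let the group user send
$$v(t)=\max\Big\{0,\ 1-\frac{28(1-2t)}{4+\sqrt{3-4t}}\Big\}$$
along each chain and the rest on the trunk. The spare capacity of the trunk satisfies
$$24-56t+4v\ge(1-v)\sqrt{3-4t},$$
with equality if $v>0$. This is the optimality condition of the group user. It also shows that the trunk is the fastest path for the individual users. So this flow is a mixed equilibrium.

| $t$ | 0.40 | 0.45 | 0.49 | 0.499 |
|---|---|---|---|---|
| $v(t)$ | 0 | 0.450 | 0.888 | 0.989 |
| delay on the trunk | 0.625 | 1.66 | 8.79 | 89.1 |

The delays diverge as $t\to1/2$. For $t\ge1/2$, the proof of Theorem 5 shows that there is no mixed equilibrium.

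Now let the group user behave as a price-taker. For $23/56\le t<1$ there is an equilibrium in which it stays on the trunk, the individual users equalize the delays of all queues, and every job has delay $33/(56(1-t))$. At $t=1/2$ this delay is only $33/28$. The loss of half the capacity is thus caused by the group user's use of its market power.

## 7 Conclusions

With processor-sharing delays, $n$ group users and $m>n$ queues, the existence theory of [14] extends to every utilization below $\theta_1(n,m)$ and to none above it. The same holds for poles of order $\alpha>1$ whenever $\theta_\alpha(n,m)\le1/\alpha$. Since the threshold tends to zero as $m$ grows, no fixed proportion of spare capacity guarantees a mixed equilibrium in all networks, even with a single group user.

Two questions remain open. The first is the exact threshold when $\alpha>1$ and $\theta_\alpha(n,m)>1/\alpha$; our theorems place it between these two numbers. The second is whether the threshold for $n\ge2$ can be attained with class-independent service rates and without constant delays.
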